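# Theorems of the Alternative for Nearly Convexlike Set-Valued Maps with Operator Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scalars $\alpha$, $1-\alpha$ in the definition of near convexlikeness are replaced by continuous open linear operators $S$, $T$. Under a nonempty interior assumption, the Farkas-Minkowski alternative is proved when $S$ and $T$ commute, and when both are algebraic operators on a normed space. This covers every pair of invertible matrices. For a conical form of the hypothesis, any nontrivial polynomial relation between $S$ and $T$ is enough. For the conical form with invertible weights on a Hilbert space, the relation can be replaced by the bound $\kappa(S)^{-2}+\kappa(T)^{-2}\geqslant1$ on the condition numbers, and this bound is best possible.

**Key words:** theorems of the alternative; set-valued maps; near convexlikeness; operator weights; Tverberg's theorem

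A theorem of the alternative produces a Lagrange multiplier from the inconsistency of a system. Huang, Li and Chen (Ref. 1), extending work of Illés and Kassay (Ref. 2), proved such a theorem for a nearly convexlike set-valued map $F$ whose extended image $A=F(D)+Y_+$ has an interior point. Weaker hypotheses were later formulated in terms of the cone $K$ generated by $A$, notably the near subconvexlikeness of Yang, Li and Wang (Ref. 3) and the ic-cone-convexlikeness of Sach (Ref. 4). Each of these hypotheses forces the closure of $K$ to be convex. For closed ordering cones with interior, Flores-Bazán, Hadjisavvas and Vera (Ref. 5) reformulated the alternative as a pointedness property, which involves sums of arbitrarily many points. This leaves the question of which conditions on two points imply it.

We show that the two points may be combined as $Sy+Ty'$, with linear operators $S$, $T$ that need not be positive or add up to the identity. The closure of $K$ may then be nonconvex. Theorem 2.1 keeps a nonempty interior assumption and proves the alternative under each of four conditions on the weights. Theorem 2.1 of Ref. 1 is contained in the case $S=\alpha I$, $T=(1-\alpha)I$, and Sach's hypothesis is the conical case with $S=T=I$. Theorem 2.2 extends the alternative of Ref. 3 in the same way. Theorem 2.3 shows that some condition on the weights is needed in infinite dimensions, and that our Hilbert space condition is the exact one in terms of condition numbers.

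The closest work on nonscalar weights known to us is that of Fechner and Páles (Ref. 6), who give conditions under which a set stable under $Ty+(I-T)y'$ is midpoint convex. The abstract support theorems of Rodé (Ref. 7) and of Olbryś and Páles (Ref. 8) concern commuting operations, which for $Sy+Ty'$ means $ST=TS$. Three of our four cases require no commutativity. In two of them its place is taken by Tverberg's theorem, applied to the products of $S$ and $T$.

## 1 Notations and Preliminaries

Throughout, $D$ is a nonempty set and $Y\ne\{0\}$ is a real linear topological space, not necessarily locally convex, with topological dual $Y^*$. A *cone* is a set $E$ with $tE\subset E$ for all $t>0$; it need not be convex or contain $0$. A *positive cone* $Y_+$ is a convex cone containing $0$, and $Y_+^*$ is the set of $y^*\in Y^*$ that are nonnegative on $Y_+$. Set-valued maps have nonempty values, and an inequality for a set of numbers is required of each of its elements. For $F:D\to2^Y$ put

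$$A=F(D)+Y_+,\qquad K=\bigcup_{t>0}tA .$$

A *weight* is a continuous open linear map $Y\to Y$. Weights are surjective, and products of weights are weights. For an invertible weight on a normed space, $\kappa(S)=\|S\|\,\|S^{-1}\|$.

Fix weights $S,T$. Let $W_n$ be the set of the $2^n$ words of length $n$ in two letters $s,t$. Substituting $S,T$ for $s,t$ turns a word $w$ into an operator $\hat w$, and the empty word gives $I$. We call $E\subset Y$ *stable* if $SE+TE\subset E$. By induction, a stable set satisfies

$$\sum_{w\in W_n}\hat wE\subset E,\qquad n\geqslant 0. \tag{1}$$

The interior of a stable set is stable, since $S$ is open. A *zero-sum family* is a family $(y_j)_{j\in\mathbb Z_p}$, with $p\geqslant2$ and repetitions allowed, such that $\sum_jy_j=0$. Here $\mathbb Z_p$ denotes the integers modulo $p$.

**Definition 1.1** The weights $S,T$ are *dependent* if $\sum_w a_w\hat w=0$ for finitely many distinct words $w$ and real numbers $a_w$, not all zero. A weight is *algebraic* if it is annihilated by a nonzero real polynomial in one variable.

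Thus $S,T$ are dependent unless they generate a free algebra on these two generators. In particular, they are dependent if they commute or if one of them is algebraic.

**Definition 1.2** The map $F$ is *nearly $(S,T)$-convexlike* if $SA+TA\subset A$. It is *conically $(S,T)$-convexlike* if $SK+T(\operatorname{int}K)\subset K$.

If $S$ and $T$ map $Y_+$ into itself, the first property holds whenever

$$\forall\,x_1,x_2\in D\ \ \exists\,z\in D:\qquad SF(x_1)+TF(x_2)\subset F(z)+Y_+ .$$

For $S=\alpha I$, $T=(1-\alpha)I$ with $0<\alpha<1$, this is the near convexlikeness of Ref. 1. For $S=T=I$ and $\operatorname{int}K\neq\varnothing$, the second property says that $K+\operatorname{int}K\subset\operatorname{int}K$. Equivalently, $\operatorname{int}K$ is convex and $K\subset\operatorname{cl}\operatorname{int}K$, which is the condition of Ref. 4.

**Lemma 1.1** (See Ref. 9) Let $C\subset Y$ be convex with nonempty interior, and let $q\notin\operatorname{int}C$. Then some nonzero $y^*\in Y^*$ satisfies $\langle C,y^*\rangle\geqslant\langle q,y^*\rangle$.

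**Lemma 1.2** (Tverberg, see Ref. 10) A finite family of at least $(p-1)(d+1)+1$ points of $R^d$, not necessarily distinct, can be partitioned into $p$ subfamilies whose convex hulls have a common point.

## 2 Theorems of the Alternative

The first lemma shows that a zero-sum family exists whenever separation fails. The second provides a way to cancel such a family.

**Lemma 2.1** Let $E\subset Y$ have nonempty interior, and suppose that no nonzero $y^*\in Y^*$ is nonnegative on $E$. Then $E$ contains a zero-sum family with at least one member in $\operatorname{int}E$.

**Proof** Lemma 1.1 gives $0\in\operatorname{int}\operatorname{conv}E$. Take $u\in\operatorname{int}E$. Since $-\varepsilon u\in\operatorname{conv}E$ for small $\varepsilon>0$, we can write $u=-\sum_i\lambda_iz_i$ with finitely many $z_i\in E$ and $\lambda_i>0$. Choose positive integers $m,m_i$ with $m_i/m$ so close to $\lambda_i$ that $u'=-\sum_i(m_i/m)z_i\in\operatorname{int}E$. The required family consists of $m$ copies of $u'$ and $m_i$ copies of each $z_i$. ∎

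**Lemma 2.2** Let $S,T$ be dependent and $p\geqslant2$. Then there exist $n\geqslant1$, a surjection $c:W_n\to\mathbb Z_p$ and numbers $\lambda_w\in[0,1]$, not all zero, such that every zero-sum family $(y_j)_{j\in\mathbb Z_p}$ satisfies

$$\sum_{w\in W_n}\lambda_w\,\hat w\,y_{c(w)+j}=0,\qquad\forall\,j\in\mathbb Z_p. \tag{2}$$

**Proof** Let $d_n=\dim\operatorname{span}\{\hat w\mid w\in W_n\}$. We estimate $d_n$ by the standard reduction of leading words (cf. Ref. 11). Order words first by length and then lexicographically. This is a well-ordering compatible with concatenation. Let $v$ be the largest word having a nonzero coefficient in a fixed relation between $S$ and $T$. Its length $l$ is positive, because $I\neq0$.

If $w$ contains $v$ as a block of consecutive letters, the relation expresses $\hat w$ as a linear combination of the operators of smaller words. By induction, every $\hat w$ with $w\in W_n$ is a linear combination of the operators of words of length at most $n$ that avoid $v$. Cutting these words into blocks of length $l$ and a remainder, we find

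$$d_n\leqslant(n+1)\,2^l\,(2^l-1)^{n/l}=o(2^n).$$

Choose $n$ with $2^n\geqslant(p-1)(d_n+1)+1$, and apply Lemma 1.2 to the family $(\hat w)_{w\in W_n}$. It gives a surjection $c$, numbers $\lambda_w\geqslant0$ and an operator $V$ with

$$\sum_{c(w)=i}\lambda_w=1,\qquad\sum_{c(w)=i}\lambda_w\hat w=V,\qquad\forall\,i\in\mathbb Z_p .$$

The left side of (2) is then $\sum_iVy_{i+j}=0$. ∎

In Lemmas 2.3 to 2.6, **$U$ is an open stable subset of $Y$ containing a zero-sum family $(y_j)_{j\in\mathbb Z_p}$.**

**Lemma 2.3** If $ST=TS$, then $0\in U$.

**Proof** Let $U_k$ be the sum of $k$ copies of $U$. Each $z\in Y$ belongs to $U_k$ for all large $k$. Indeed, if $k=qp+r$ with $0\leqslant r<p$, then

$$z=q\Big(y_0+\frac{z-ry_0}{q}\Big)+q\sum_{j\ne0}y_j+ry_0,$$

and the point in parentheses lies in $U$ for large $q$.

Fix $u\in U$, and choose $a,b\in Y$ with $Ta=-Su$ and $Sb=-Tu$. Take $n\geqslant3$ such that $a,b\in U_n$ and $0\in U_k$ for all $k\geqslant n$. By (1) and commutativity,

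$$\sum_{k=0}^nS^{n-k}T^k\,U_{\binom nk}\subset U .$$

Select the points $u,a,b,u$ for $k=0,1,n-1,n$ respectively, and the point $0$ for all other $k$. The resulting sum is $S^{n-1}(Su+Ta)+T^{n-1}(Sb+Tu)=0$. ∎

**Lemma 2.4** If $Y$ is normed and both $S$ and $T$ are algebraic, then $0\in U$.

**Proof** Let $B$ be the closed unit ball, $L=\|S\|+\|T\|$ and $Z_m=\sum_{w\in W_m}\hat wB$. The sets $Z_m$ are convex and symmetric, and

$$Z_{m+n}=\sum_{w\in W_n}\hat wZ_m,\qquad SZ_m\cup TZ_m\subset Z_{m+1}=\sum_{w\in W_m}\hat w(SB+TB)\subset LZ_m .$$

Consequently, for each polynomial $P$ in $S,T$ there is a constant $C>0$, *independent of $m$*, with $PZ_m\subset CZ_m$.

Since $S$ is surjective, $q(S)S=0$ implies $q(S)=0$ for any polynomial $q$. So the minimal polynomial of $S$ has nonzero constant term, and $S^{-1}$ exists and is a polynomial in $S$. The same holds for $T$.

Take $n,c,\lambda_w$ from Lemma 2.2, and a word $v\in W_n$ with $\lambda_v>0$. The choice $P=\hat v^{-1}$ gives $Z_m\subset C\hat vZ_m$. With $\eta=\lambda_v/(CL^n)>0$, it follows that $\eta Z_{m+n}\subset\lambda_v\hat vZ_m$ for all $m$. Put $Q_m=\sum_{w\in W_n}(1-\lambda_w)\hat wZ_m$. Then $Q_m\subset Z_{m+n}$, and therefore

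$$(1+\eta)Q_m\subset Q_m+\eta Z_{m+n}\subset Q_m+\lambda_v\hat vZ_m\subset Z_{m+n}. \tag{3}$$

Choose $r,\beta>0$ with $y_j+rB\subset U$ and $y_j\in\beta B$ for all $j$. We claim that for each $k\geqslant0$ there is a zero-sum family $(z_j)_{j\in\mathbb Z_p}$ with

$$z_j+rZ_{kn}\subset U,\qquad z_j\in\beta(1+\eta)^{-k}Z_{kn},\qquad\forall\,j. \tag{4}$$

For $k=0$ take $z_j=y_j$. Given a family satisfying (4), define

$$z_j'=\sum_{w\in W_n}\hat w\,z_{c(w)+j}.$$

These points have sum zero. By (1),

$$z'_j+rZ_{(k+1)n}=\sum_{w\in W_n}\hat w\,(z_{c(w)+j}+rZ_{kn})\subset U .$$

By (2) and (3),

$$z_j'=\sum_{w\in W_n}(1-\lambda_w)\hat w\,z_{c(w)+j}\in\beta(1+\eta)^{-k}Q_{kn}\subset\beta(1+\eta)^{-k-1}Z_{(k+1)n}.$$

This proves the claim. Once $\beta(1+\eta)^{-k}\leqslant r$, we have $-z_0\in rZ_{kn}$, and (4) gives $0\in U$. ∎

**Lemma 2.5** If $U$ is a cone and $S,T$ are dependent, then $0\in U$.

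**Proof** Take $n,c,\lambda_w$ from Lemma 2.2. The set $\sum_{\lambda_w>0}\hat wU$ is an open cone. It contains $0$ by (2), so it equals $Y$. Adding the remaining nonempty sets $\hat wU$, $w\in W_n$, and using (1), we obtain $U=Y$. ∎

**Lemma 2.6** If $U$ is a cone, $Y$ is a Hilbert space, and $S,T$ are invertible with $\kappa(S)^{-2}+\kappa(T)^{-2}\geqslant1$, then $0\in U$.

**Proof** The proof uses the additivity of variance, as in Maurey's empirical method. An additional estimate is needed to include the case of equality.

Since $U$ is a cone, we may rescale the weights so that $\|S\|=\|T\|=1$. Choose $0<\sigma\leqslant\kappa(S)^{-1}$ and $0<\tau\leqslant\kappa(T)^{-1}$ with $\sigma^2+\tau^2=1$. Then $\|S^*\varphi\|\geqslant\sigma$ and $\|T^*\varphi\|\geqslant\tau$ for every unit vector $\varphi$.

Suppose that $0\notin U$. For $u\in U$ put

$$\rho(u)=\operatorname{dist}(u,Y\setminus U),\quad d(u)=(\|u\|^2-\|Su\|^2)^{1/2},\quad\gamma(u)=\frac{\sigma\rho(u)\,\big(\sigma\tau^2\rho(u)-d(u)\big)_+^2}{2\|u\|^2},$$

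where $a_+=\max\{a,0\}$. The function $\rho$ is positively homogeneous, and $0<\rho(u)\leqslant\|u\|$. We first prove that

$$\rho(\sigma Su+\tau Tv)\geqslant\sigma^2\rho(u)+\tau^2\rho(v)+\gamma(u),\qquad\forall\,u,v\in U. \tag{5}$$

Let $C_u$ be the cone generated by the open ball with center $u$ and radius $\rho(u)$. Then $SC_u+TC_v$ is an open convex subset of $U$. Given $q\notin U$, separate $q$ from this set by a unit vector $\varphi$, using Lemma 1.1. The two summands can be scaled independently, so $\langle q,\varphi\rangle\leqslant0$ and $\varphi$ is nonnegative on both $SC_u$ and $TC_v$. Thus

$$\langle Su,\varphi\rangle\geqslant\rho(u)\|S^*\varphi\|\geqslant\sigma\rho(u),\qquad\langle Tv,\varphi\rangle\geqslant\tau\rho(v).$$

The operators $G=SS^*-\sigma^2I$ and $I-S^*S$ lie between $0$ and $I$, so each dominates its square. Hence

$$\|G\varphi\|^2\leqslant\|S^*\varphi\|^2-\sigma^2\leqslant2(\|S^*\varphi\|-\sigma),\qquad\|(I-S^*S)u\|\leqslant d(u).$$

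Moreover,

$$\|u\|\,\|G\varphi\|\geqslant\langle Su,G\varphi\rangle=\tau^2\langle Su,\varphi\rangle-\langle(I-S^*S)u,S^*\varphi\rangle\geqslant\sigma\tau^2\rho(u)-d(u).$$

Together these give $\sigma\rho(u)\|S^*\varphi\|\geqslant\sigma^2\rho(u)+\gamma(u)$. Therefore

$$\|\sigma Su+\tau Tv-q\|\geqslant\sigma\langle Su,\varphi\rangle+\tau\langle Tv,\varphi\rangle\geqslant\sigma^2\rho(u)+\tau^2\rho(v)+\gamma(u),$$

and (5) follows.

Let $\theta$ be the supremum of $\mathbb E\rho(X)$ over random vectors $X$ with finitely many values, all in $U$, such that $\mathbb EX=0$ and $\mathbb E\|X\|^2=1$. The zero-sum family, suitably scaled, provides such an $X$. Hence $0<\theta\leqslant1$.

For any such $X$, take an independent copy $X'$ and put $Z=\sigma SX+\tau TX'$. Then $Z$ takes values in $U$, $\mathbb EZ=0$, and

$$\mathbb E\|Z\|^2=\sigma^2\mathbb E\|SX\|^2+\tau^2\mathbb E\|TX'\|^2\leqslant1-\sigma^2\mathbb E[d(X)^2].$$

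By (5) and homogeneity,

$$\mathbb E\rho(X)+\mathbb E\gamma(X)\leqslant\mathbb E\rho(Z)\leqslant\theta\,(\mathbb E\|Z\|^2)^{1/2}\leqslant\theta-\tfrac12\theta\sigma^2\mathbb E[d(X)^2].$$

Along a sequence $X_k$ with $\mathbb E\rho(X_k)\to\theta$, we thus have $\mathbb E\gamma(X_k)\to0$ and $\mathbb E[d(X_k)^2]\to0$.

Fix $\varepsilon>0$, and let $\Omega_k$ be the event that $\rho(X_k)\geqslant\varepsilon$ and $\|X_k\|\leqslant1/\varepsilon$. On $\Omega_k$, either $d(X_k)\geqslant\sigma\tau^2\varepsilon/2$ or $\gamma(X_k)\geqslant\sigma^3\tau^4\varepsilon^5/8$. So $\mathbb P(\Omega_k)\to0$. Each of the events $\rho(X_k)<\varepsilon$ and $\|X_k\|>1/\varepsilon$ contributes at most $\varepsilon$ to $\mathbb E\rho(X_k)$, the second because $\rho(X_k)\leqslant\varepsilon\|X_k\|^2$ there. Hence

$$\mathbb E\rho(X_k)\leqslant2\varepsilon+\mathbb P(\Omega_k)/\varepsilon .$$

It follows that $\theta\leqslant2\varepsilon$ for every $\varepsilon>0$, contrary to $\theta>0$. ∎

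From now on $Y=Y_1\times Y_2$ and $Y_+=Y_{1+}\times Y_{2+}$, where $Y_{i+}$ is a positive cone of the linear topological space $Y_i$. We assume that $Y_{1+}\neq Y_1$ and $\operatorname{int}Y_{1+}\ne\varnothing$, while $Y_{2+}$ is arbitrary. Given $f:D\to2^{Y_1}$ and $g:D\to2^{Y_2}$, put $F(x)=f(x)\times g(x)$. The two systems are those of Ref. 1.

**System 1** Find $x_0\in D$ such that $-f(x_0)\cap\operatorname{int}Y_{1+}\ne\varnothing$ and $-g(x_0)\cap Y_{2+}\neq\varnothing$.

**System 2** Find a nonzero $(y_1^*,y_2^*)\in Y_{1+}^*\times Y_{2+}^*$ such that

$$\langle f(x),y_1^*\rangle+\langle g(x),y_2^*\rangle\geqslant0,\qquad\forall\,x\in D. \tag{6}$$

Since $Y_+$ is a cone containing $0$, the solutions of System 2 are exactly the nonzero $y^*\in Y^*$ that are nonnegative on $A$.

**Theorem 2.1** (Alternative Theorem) Let $S,T$ be weights on $Y$, and assume one of the following:

(a) $F$ is nearly $(S,T)$-convexlike, $\operatorname{int}A\neq\varnothing$, and $ST=TS$;

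(b) $F$ is nearly $(S,T)$-convexlike, $\operatorname{int}A\neq\varnothing$, $Y$ is normed, and both $S$ and $T$ are algebraic;

(c) $F$ is conically $(S,T)$-convexlike, $\operatorname{int}K\neq\varnothing$, and $S,T$ are dependent;

(d) $F$ is conically $(S,T)$-convexlike, $\operatorname{int}K\neq\varnothing$, $Y$ is a Hilbert space, and $S,T$ are invertible with $\kappa(S)^{-2}+\kappa(T)^{-2}\geqslant1$.

Then:

1) System 1 is inconsistent whenever System 2 admits a solution with $y_1^*\ne0$;

2) System 2 is solvable whenever System 1 is inconsistent.

**Proof**

1) Suppose that $a\in f(x_0)$, $b\in g(x_0)$, $-a\in\operatorname{int}Y_{1+}$ and $-b\in Y_{2+}$. A nonzero element of $Y_{1+}^*$ is strictly positive on $\operatorname{int}Y_{1+}$. So $\langle a,y_1^*\rangle+\langle b,y_2^*\rangle<0$, which violates (6). This part uses none of (a) to (d).

2) Let System 1 be inconsistent. Fix $e_1\in\operatorname{int}Y_{1+}$ and put $e=(e_1,0)$. If $-te\in F(x)+Y_+$ for some $t>0$, then $x$ solves System 1, because $te_1+Y_{1+}\subset\operatorname{int}Y_{1+}$. Hence $-e\notin K$, and so

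$$0\notin\operatorname{int}K,\qquad0\notin\operatorname{int}A. \tag{7}$$

*Cases* (a) *and* (b). Suppose that System 2 has no solution. By Lemma 2.1, $A$ contains a zero-sum family $(y_j)_{j\in\mathbb Z_p}$ with $y_0\in\operatorname{int}A$. The weights are dependent, so we may take $n$ and $c$ from Lemma 2.2 and form the zero-sum family

$$y_j'=\sum_{w\in W_n}\hat w\,y_{c(w)+j}.$$

For each $j$ there is a word $v$ with $c(v)+j=0$. Thus $y'_j$ belongs to $\hat v(\operatorname{int}A)+\sum_{w\neq v}\hat wA$, which by (1) is an open subset of $A$. The open stable set $U=\operatorname{int}A$ therefore contains a zero-sum family. Lemma 2.3 or Lemma 2.4 gives $0\in U$, contrary to (7).

*Cases* (c) *and* (d). Put $U=\operatorname{int}K$. The set $SK+TU$ is open and contained in $K$, so $SK+TU\subset U$. In particular, $U$ is an open stable cone. By (7) and Lemma 2.5 or Lemma 2.6, it contains no zero-sum family. Lemma 2.1 then yields a nonzero $z^*\in Y^*$ that is nonnegative on $U$. For $y\in K$, $u\in U$ and $\varepsilon>0$,

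$$\langle Sy,z^*\rangle+\varepsilon\langle Tu,z^*\rangle\geqslant0 .$$

Letting $\varepsilon\to0$, we see that $y^*=z^*\circ S$ is nonnegative on $K\supset A$. It is nonzero because $S$ is surjective, so it solves System 2. ∎

In finite dimensions, invertibility is the only condition needed on the weights.

**Corollary 2.1** Let $Y=R^d$, and let $S,T$ be any invertible matrices. Assertions 1) and 2) hold if $SA+TA\subset A$ and $\operatorname{int}A\neq\varnothing$. They also hold if $SK+TK\subset K$, with no assumption on the interior of $A$ or $K$.

**Proof** Matrices are algebraic, so the first statement follows from (b). Now let $K$ be stable. If $K$ does not span $Y$, a nonzero functional vanishing on $K$ solves System 2. Otherwise take distinct words $w_1,\dots,w_d$ of the same length. Each $\hat w_iK$ spans $Y$, so we can successively choose $y_i\in K$ such that the vectors $\hat w_iy_i$ are linearly independent. By (1), $K$ contains a translate of the open set $\{\sum_it_i\hat w_iy_i\mid t_i>0\}$. Hence (c) applies. ∎

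**Example 2.1** Let $D=Y_2=R^2$, $Y_1=R$, $Y_+=[0,\infty)\times\{0\}$, and

$$f(x)=\big(\sqrt{|x_1|}+\sqrt{|x_2|}\big)^2,\qquad g(x)=x.$$

Then $A=K=\{(r,x)\mid r\geqslant f(x)\}$ is closed and has interior points. It is not convex, since $f(1,1)>f(1,0)+f(0,1)$. So the convexity hypotheses of Refs. 1, 3 and 4 all fail.

On the other hand, $\|x\|_1\leqslant f(x)\leqslant2\|x\|_1$. For any invertible matrices $P,Q$ of $\ell^1$ operator norm at most $1/2$, we therefore have $f(Px+Qx')\leqslant f(x)+f(x')$. Thus (b) and (c) hold with $S=1\oplus P$ and $T=1\oplus Q$, and (a) holds when $P=Q$.

**Remark 2.1** In a normed space, (c) covers *every* map with $\operatorname{int}K\ne\varnothing$ that has a multiplier $y^*$ satisfying $\langle y,y^*\rangle\geqslant\|y\|$ on $A$. To see this, take a closed ball in $K$ with center $u$ and radius $\varepsilon>0$. The map $Sy=\langle y,y^*\rangle u+\varepsilon y$ is a linear homeomorphism. For $z\in K+\operatorname{int}K$, the number $\langle z,y^*\rangle$ is positive and at least $\|z\|$, so $Sz$ is a positive multiple of a point of the ball. Hence $F$ is conically $(S,S)$-convexlike.

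For a system of strict inequalities alone, the interior assumption is automatic and the alternative is exclusive. We take $Y_2=\{0\}$ and identify $Y$ with $Y_1$, so that $K$ is generated by $f(D)+Y_{1+}$.

**Definition 2.1** The map $f:D\to2^{Y_1}$ is *nearly $(S,T)$-subconvexlike* if $SK+TK\subset\operatorname{cl}K$.

For $S=T=I$ this means that $\operatorname{cl}K$ is convex, which is the hypothesis of Ref. 3.

**Lemma 2.7** If $f$ is nearly $(S,T)$-subconvexlike, then it is conically $(S,T)$-convexlike and $\operatorname{int}K\ne\varnothing$.

**Proof** The nonempty open set $\operatorname{cl}K+\operatorname{int}Y_{1+}=K+\operatorname{int}Y_{1+}$ lies in $K$. Let $y\in\operatorname{int}\operatorname{cl}K$ and $e_1\in\operatorname{int}Y_{1+}$. Then $y-\varepsilon e_1\in\operatorname{cl}K$ for small $\varepsilon>0$, so $y\in K$. Thus every open subset of $\operatorname{cl}K$ lies in $K$. The set $SK+T(\operatorname{int}K)$ is such a subset. ∎

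**Theorem 2.2** Let $f:D\to2^{Y_1}$ be nearly $(S,T)$-subconvexlike. Assume that the weights $S,T$ are dependent, or that $Y_1$ is a Hilbert space and $S,T$ are invertible with $\kappa(S)^{-2}+\kappa(T)^{-2}\geqslant1$. Then one and only one of the following holds:

1) $-f(x_0)\cap\operatorname{int}Y_{1+}\neq\varnothing$ for some $x_0\in D$;

2) $\langle f(D),y_1^*\rangle\geqslant0$ for some nonzero $y_1^*\in Y_{1+}^*$.

**Proof** By Lemma 2.7, case (c) or (d) of Theorem 2.1 applies. Since $Y_2=\{0\}$, every solution of System 2 has $y_1^*\ne0$. ∎

The last theorem shows that dependence cannot be omitted from (c), and that the bound in (d) cannot be relaxed.

**Theorem 2.3** Let $k_1,k_2\geqslant1$. The following are equivalent:

1) Assertion 2) of Theorem 2.1 holds whenever $Y$ is a Hilbert space, $S,T$ are invertible weights with $\kappa(S)\leqslant k_1$ and $\kappa(T)\leqslant k_2$, and $F$ is conically $(S,T)$-convexlike with $\operatorname{int}K\neq\varnothing$;

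2) $k_1^{-2}+k_2^{-2}\geqslant1$.

**Proof** Theorem 2.1(d) shows that 2) implies 1). Now let $k_1^{-2}+k_2^{-2}<1$. We build a counterexample from the familiar fact that a free semigroup contains two disjoint translates of itself.

Choose $\mu>1$ so that $\nu_s=k_1/\mu$ and $\nu_t=k_2/\mu$ satisfy $\nu_s^{-2}+\nu_t^{-2}<1$. Let $\Gamma$ be the free group on $s,t$, and let $W=\bigcup_{n\geqslant0}W_n\subset\Gamma$. For $\xi\in\Gamma$, let $\omega(\xi)$ be the product, over the letters of its reduced word, of $\nu_s$ for each $s$, $\nu_t$ for each $t$, and $\mu$ for each $s^{-1}$ or $t^{-1}$. Let $H$ be the Hilbert space of functions $y:\Gamma\to R$ with

$$\|y\|^2=\sum_\xi\omega(\xi)^2y(\xi)^2<\infty .$$

Define $(S_0y)(\xi)=y(s^{-1}\xi)$ and $(T_0y)(\xi)=y(t^{-1}\xi)$. The ratio $\omega(s\xi)/\omega(\xi)$ takes exactly the two values $\nu_s>1$ and $1/\mu<1$, and similarly for $t$. So $S=1\oplus S_0$ and $T=1\oplus T_0$ are invertible on $R\times H$, with $\kappa(S)=k_1$ and $\kappa(T)=k_2$.

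For $w\in W$ we have $W\subset w^{-1}W$. Each element of $w^{-1}W$ has reduced form $v^{-1}u$, where $v$ is a final segment of $w$ and $u\in W$. Hence

$$\sum_{\xi\in w^{-1}W}\omega(\xi)^{-2}\leqslant\frac1{(1-\mu^{-2})(1-\nu_s^{-2}-\nu_t^{-2})}.$$

Write $|y|_E=\sum_{\xi\in E}|y(\xi)|$. By the Cauchy-Schwarz inequality, $|y|_W$ and $b(y)=\sup_{w\in W}|y|_{w^{-1}W\setminus W}$ are continuous seminorms on $H$. So

$$h(y)=|y|_W-b(y)$$

is Lipschitz, even and positively homogeneous. We claim that

$$h(S_0y+T_0y')\geqslant h(y)+h(y'),\qquad\forall\,y,y'\in H. \tag{8}$$

Write $z=S_0y+T_0y'=z_0+z_1$, where $z_0$ comes from the restrictions of $y,y'$ to $W$ and $z_1$ from their restrictions to $\Gamma\setminus W$. The sets $sW$ and $tW$ are disjoint subsets of $W$. Hence $z_0$ is supported in $W$ and $|z_0|_W=|y|_W+|y'|_W$. For $w\in W$,

$$|z_1|_{w^{-1}W}\leqslant|y|_{(ws)^{-1}W\setminus W}+|y'|_{(wt)^{-1}W\setminus W}\leqslant b(y)+b(y').$$

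Therefore

$$|z|_W-|z|_{w^{-1}W\setminus W}\geqslant|z_0|_W-|z_1|_{w^{-1}W}\geqslant h(y)+h(y').$$

Taking the infimum over $w$ proves (8).

Now put $Y_1=R$, $D=Y_2=H$, $Y_+=[0,\infty)\times\{0\}$, $f(x)=-h(x)$ and $g(x)=x$. The set $A=K=\{(r,x)\mid r\geqslant-h(x)\}$ has interior points and is stable by (8). System 1 is inconsistent, since $h(0)=0$.

Let $\delta$ be the indicator function of the empty word, so that $h(\pm\delta)=1$. Suppose that $y_1^*\geqslant0$ and that $(y_1^*,y_2^*)$ satisfies (6). Adding the inequalities at $\delta$ and $-\delta$ gives $y_1^*=0$. Then $y_2^*$ is nonnegative on $H$, so $y_2^*=0$. Thus System 2 has no solution, and 1) fails. ∎

The map just constructed is also nearly $(S,T)$-convexlike, so the conditions on the weights in (a) and (b) cannot be omitted either. The final example shows that they cannot be replaced by the conditions in (c) or (d), and that one algebraic weight is not enough in (b).

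**Example 2.2** Let $Y_1=R$, $Y_2=\ell^2(\mathbb Z)$ and $Y_+=[0,\infty)\times\{0\}$. Let $F$ be the identity map on

$$D=\Big\{(r,y)\in Y\ \Big|\ |y_0|>1,\ \sum_{k\geqslant1}y_k^2<1\Big\}.$$

Let $S$ double the coordinate $y_0$ and halve all the others, including $r$. Let $T(r,y)=\frac12\big(r,(y_{k+1})_{k\in\mathbb Z}\big)$. Both weights are invertible, $(S-2I)(2S-I)=0$, and $\kappa(T)=1$.

The open set $A=D$ is stable. Indeed, for two of its points we have $|2y_0+y_1'/2|>1$, and the sequence $\big((y_k+y'_{k+1})/2\big)_{k\geqslant1}$ has norm less than $1$. System 1 is inconsistent, because $y\neq0$ on $D$. System 2 has no solution, because a functional that is nonnegative on the nonempty open symmetric set $A$ must vanish.
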